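# How Much Do Later Recurrences Tell Us? Stationary Gap Times under Competing Risks and Finite Follow-up

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work was prompted by the stage-by-stage analysis of shunt thrombosis in Li (2014). Suppose that the sequence of gap times and event types is stationary, with unspecified dependence, and that the censoring time $C$ is independent of it and has upper endpoint $\tau<\infty$. We ask what stationarity implies for the data, and how many gaps per patient can be used to estimate the common cumulative incidence function.

We first show that one family of inequalities gives all the observable implications of stationarity. Next, for fixed $\tau$, suppose that a gap of length at least $\tau$ can precede almost every observable history. Then the Aalen–Johansen estimator based on first gaps alone is efficient, and no test of stationarity has local power.

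Finally we let $\tau$ grow in proportion to $L_n$, the upper $n^{-1/2}$ quantile of the gap time $T$. We find the exact local minimax constant around a renewal process with a Weibull-type tail. A patient is worth one gap if $\lim\tau/L_n<1$, and $E\{C\wedge(\tau-L_n)\}/E(T)$ gaps if $\lim\tau/L_n>1$. A new weighted estimator, suitably tuned, gives the matching upper bound. Apart from boundary cases, we also find the constant when the stages are only assumed to have equal marginals.

***Keywords***: Competing risks; Cumulative incidence function; Gap times; Induced dependent censoring; Local minimax risk; Semiparametric efficiency; Stationary extension

# Chapter 1 Introduction

## 1.1 Motivation

Li (2014) studied dialysis patients with recurrent "acute" and "non-acute" shunt thrombosis. He estimated the cumulative incidence function (CIF) at each stage without modeling the dependence between stages. His Test 1 asks whether two stages share the same CIF.

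Two questions follow. Which patterns in such data can refute the hypothesis that nothing changes with the stage? If the hypothesis is accepted, how much is gained by pooling the stages? Of the 8148 recurrences in the dialysis study only 1718 were first recurrences, so one would expect a large gain.

## 1.2 Quantities of Interest

Let $T_j>0$ be the $j$th gap time and $\Delta_j\in\{1,2\}$ its type. Put $X_j=(T_j,\Delta_j)$, $Y_j=T_1+\dots+T_j$ and $Y_0=0$. Write $X=(X_1,X_2,\dots)$, and let $\theta X=(X_2,X_3,\dots)$ be the process restarted at the first recurrence. We consider two models for the law of $X$:

- $\mathcal S$ (stationarity): $\theta X$ has the same law as $X$;
- $\mathcal E$ (equal marginals): all the $X_j$ have the same law.

Thus $\mathcal S\subset\mathcal E$, and $\mathcal E$ is the null hypothesis of Test 1 for all stages, types and times. When convenient, a stationary sequence is extended to indices $j\le0$. In both models the target is the common CIF
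$$F_k(t)=\Pr(T_j\le t,\Delta_j=k).$$

## 1.3 Observed Data and Challenges for Pooling

A *word* is a finite, possibly empty, list of pairs (gap, type). Its *duration* is the sum of its gaps. For a word or an infinite sequence, let $H_u$ be its longest initial segment of duration less than $u$, with $H_u=\emptyset$ for $u\le0$. Thus $H_u(X)$ is the history on $[0,u)$.

We observe $n$ independent copies of $O=(C,H_C(X))$, where $C$ is independent of $X$. Put $G(u)=\Pr(C>u)$ and $\hat G(u)=n^{-1}\sum_i I(C_i>u)$. Let $\tau<\infty$ be the upper endpoint of $C$. The law of $O$ determines, and is determined by, $G$ and the law of $H_\tau(X)$. The latter is a law on the Polish space $\mathcal W$ of words of duration less than $\tau$.

The inverse probability of censoring weighted (IPCW) estimator of Li (2014) is
$$\hat F_k^{(j)}(t)=n^{-1}\sum_{i=1}^n\frac{I(T_{ij}\le t,\Delta_{ij}=k,Y_{ij}<C_i)}{\hat G(Y_{ij})}.$$
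Conditioning on $C_1,\dots,C_n$ gives
$$E\hat F_k^{(j)}(t)=E\big[I(T_j\le t,\Delta_j=k)\{1-(1-G(Y_j))^n\}\big]\to\Pr(T_j\le t,\Delta_j=k,Y_j<\tau).\tag{1}$$
Even for independent and identically distributed (i.i.d.) gaps, this limit decreases to zero with $j$. A decline across stages is therefore not in itself evidence of change, and a simple average over stages is biased.

## 1.4 Outline of the Paper

Chapter 2 reviews related work, and Chapter 3 constructs the pooled estimator. Chapter 4 states the main theorems. Chapter 5 evaluates them in examples, and Chapter 6 concludes. The theorems are proved in the Appendix.

# Chapter 2 Literature Review

## 2.1 Analysis of Gap Times Stage by Stage

Wang & Wells (1998) and Lin, Sun & Ying (1999) used IPCW to handle induced dependent censoring. Locally efficient estimators were given by van der Laan, Hubbard & Robins (2002), and Li (2014) treated competing risks. It is well known that later marginals are generally not identifiable under bounded follow-up; see also Schaubel & Cai (2004). These estimators use no restriction linking the stages.

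## 2.2 Estimation of a Common Gap Time Distribution

For renewal processes all gaps can be pooled (Gill, 1980; Peña, Strawderman & Hollander, 2001). Gill & Keiding (2010) give a survey. The closest work to ours is Wang & Chang (1999), who pool gaps that are i.i.d. given an unspecified frailty. Their argument uses exchangeability, which is much stronger than stationarity. For uncensored pairs, Peng & Schick (2005) showed that equality of the marginals alone yields substantial gains in efficiency.

We know of no efficiency bound for $\mathcal S$ or $\mathcal E$ under finite follow-up. The general link between a full tangent space, the absence of efficiency gains and the absence of local power is developed by Chen & Santos (2018).

## 2.3 Stationary Extensions

A process that is stationary on an interval extends, under a continuity condition, to a stationary process on the line (Parthasarathy & Varadhan, 1964). In discrete time one uses a Markov chain of overlapping blocks; see Goldstein, Kuna, Lebowitz & Speer (2017). We borrow this device, together with a coupling argument in the spirit of Strassen (1965).

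In those problems the window and the shift use the same clock, and the conditions are equalities. Here the window is measured in time and the shift in recurrences. The conditions become inequalities, and their slack accounts for the loss of information.

# Chapter 3 The Proposed Pooled Estimator

## 3.1 Weights for the Stages

Choose an integer $J\ge1$, probabilities $p_1,\dots,p_J$ summing to one, and constants $D,K\ge0$. Put $\bar p_j=\sum_{l\ge j}p_l$. For $j\le J$, give stage $j$ the weight
$$A_j=p_j\,I(Y_{j-1}\le D)+\bar p_j\,I(Y_{j-1}-T_1\le D<Y_{j-1},\ T_1\le K).\tag{2}$$
The weight lies in $[0,1]$ and depends only on earlier gaps. It vanishes unless $Y_{j-1}\le D+K$. The first term pools the stages that begin by time $D$, and the second compensates for those that begin later. For a law $P$ of $X$, define the lost mass $\delta(P)=1-E_P\sum_jA_j$.

**Lemma 1.** *Suppose that $P\in\mathcal S$, or that $P\in\mathcal E$ and $K=0$. For every measurable $f$ with values in $[0,1]$,*
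$$\Big|E_P\sum_jA_j\{f(X_j)-E_Pf(X_1)\}\Big|\le\delta(P)\le P(Y_{J-1}>D).$$
*If $P\in\mathcal S$, then also $\delta(P)\le J\,P(T_1>K)$.*

*Proof.* Let $\delta_f=E f(X_1)-E\sum_jA_jf(X_j)$. The expectation in the lemma equals $\delta(P)Ef(X_1)-\delta_f$. For the first inequality it is therefore enough to show $0\le\delta_f\le\delta(P)$.

If $K=0$, then $\delta_f=\sum_jp_jE\{f(X_j);Y_{j-1}>D\}$, and both displayed inequalities follow.

For $P\in\mathcal S$ we use the standard mass-transport argument. Let $Z_1=0$, $Z_j=T_0+\dots+T_{2-j}$ and $\nu=\min\{j:Z_j>D\}$. Shifting the $j$th term back by $j-1$ stages gives
$$E\sum_jA_jf(X_j)=E\Big[f(X_1)\Big\{\sum_{j<\nu,\,j\le J}p_j+\bar p_\nu I(\nu\le J,\,T_{2-\nu}\le K)\Big\}\Big].$$
The factor in braces lies in $[0,1]$. It equals one unless $\nu\le J$ and $T_{2-\nu}>K$. This event has probability at most $P(Y_{J-1}>D)$, and also at most $JP(T_1>K)$. ∎

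Under stationarity, the bias is thus controlled by the tail of a single gap, whatever the dependence and whatever the value of $D$.

## 3.2 Estimation of the Cumulative Incidence Function

Fix $t_0$ with $D+K+t_0<\tau$, and let $V_j=Y_{j-1}+t_0$. For $t\le t_0$ we propose
$$\tilde F_k(t)=\frac{\sum_{i,j}\omega_{ij}I(T_{ij}\le t,\Delta_{ij}=k)}{\sum_{i,j}\omega_{ij}},\qquad \omega_{ij}=\frac{A_{ij}I(C_i>V_{ij})}{\hat G(V_{ij})},\tag{3}$$
with $0/0=0$. Every term is observable. The functions $\tilde F_1$ and $\tilde F_2$ are nondecreasing, and their sum is at most one.

# Chapter 4 Testable Implications and Asymptotic Theory

## 4.1 The Restart Inequality

**Theorem 1.** *A probability $P$ on $\mathcal W$ is the law of $H_\tau(X)$ for some stationary $X$ if and only if*
$$P\{T_1\le b,\ H_{\tau-b}(\theta X)\in B\}\le P\{H_{\tau-b}(X)\in B\}\tag{4}$$
*for all $0<b<\tau$ and all Borel sets $B$. If (4) holds with its right side multiplied by $1-\varepsilon$, where $\varepsilon>0$, then $X$ can be chosen with $\beta$-mixing coefficient at most $(1-\varepsilon)^l$ at lag $l$.*

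Both events in (4) are determined by $H_\tau(X)$. A single restart therefore captures every restriction that stationarity places on the data.

The theorem yields a test of $\mathcal S$ that avoids the artifact in (1). Enumerate the triples $(b,u,B)$ with $b,u$ positive rationals and $B$ in a countable algebra generating the Borel sets. For the $l$th triple, use the patients with $C_i>b+u$. Apply the exact one-sided sign test for a positive mean, at level $\alpha2^{-l}$, to
$$I\{T_{i1}\le b,H_u(\theta X_i)\in B\}-I\{H_u(X_i)\in B\}.$$
Reject if any of these tests rejects.

**Corollary.** *This test has level at most $\alpha$ over $\mathcal S$ for every $n$. Its power tends to one against every fixed law of $H_\tau(X)$ that no stationary sequence generates.*

## 4.2 Efficiency under Fixed Follow-up

Let $P_0\in\mathcal S$ satisfy
$$P_0\{T_0\ge\tau\mid H_\tau(X)\}>0\quad\text{almost surely}.\tag{5}$$
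This holds if the gaps are i.i.d. given a frailty and have unbounded conditional support, as in the simulations of Li (2014).

**Theorem 2.** *Fix $G$ and $t<\tau$, and assume (5).*

*(i) The Aalen–Johansen estimator based on the first gaps is efficient for $F_k(t)$ at $P_0$ in the model $\mathcal S$. That is, the limit law of every regular estimator is the Aalen–Johansen limit law convolved with another law.*

*(ii) Let a sequence of tests have asymptotic level $\alpha$ uniformly over $\mathcal S$. Let $P_n$ be any laws, stationary or not, such that, as laws on $\mathcal W$,*
$$\int\big\{\sqrt n\,(\sqrt{dP_n}-\sqrt{dP_0})-\tfrac12g\sqrt{dP_0}\big\}^2\to0$$
*for some $g$. Then the limiting power against $P_n$ is at most $\alpha$.*

*(iii) If the $X_j$ are i.i.d. under $P_0$, both statements remain true when $\mathcal S$ is restricted to geometrically $\beta$-mixing sequences.*

Hence any reduction in asymptotic variance obtained by pooling under a renewal or frailty model satisfying (5) comes at the price of irregularity in $\mathcal S$.

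## 4.3 The Effective Number of Gaps under Long Follow-up

Theorem 2 applies however rare long gaps are. To see when later recurrences become useful, we let $\tau=\tau_n$ grow. Fix $t$ and $k$, and impose the following conditions.

(a) Under $P_0$ the $X_j$ are i.i.d., and $\sigma^2=F_k(t)\{1-F_k(t)\}>0$. The function $S(u)=P_0(T_1>u)$ satisfies $-\log S(u)\sim cu^\beta$ as $u\to\infty$, for some $c,\beta>0$.

(b) $C=\tau_nC_*$, where $C_*$ has a fixed law on $(0,1]$ with upper endpoint $1$.

(c) $\tau_n/L_n\to\kappa\in(0,\infty)$, where $L_n=\{\log n/(2c)\}^{1/\beta}$.

Condition (a) covers exponential, gamma and Weibull gaps. The time $L_n$ is asymptotic to the upper $n^{-1/2}$ quantile of $T_1$. Put
$$\mu=E_0T_1,\qquad m_n(x)=E(C\wedge x\tau_n)/\mu.$$
A patient provides about $m_n(1)$ observed gaps.

Let $d^2(P,P_0)=\int(\sqrt{dP}-\sqrt{dP_0})^2$, computed between the laws of $O$. The local minimax risk in a model $\mathcal M$ is
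$$R_n(h)=\inf_{\hat F}\ \sup_{P\in\mathcal M:\ d(P,P_0)\le h/\sqrt n}E_P\{\hat F-F_k(t;P)\}^2.$$
We say that $\mathcal M$ has *effective number of gaps* $e_n$ if, for every $h>0$,
$$\frac{\sigma^2}{1+\pi^2/h^2}\le\liminf_n\,ne_nR_n(h)\le\limsup_n\,ne_nR_n(h)\le\sigma^2.\tag{6}$$
The bounds meet as $h\to\infty$. The study is then worth exactly $ne_n$ independent uncensored gaps, to first order.

**Theorem 3.** *Under (a)–(c), the effective number of gaps in $\mathcal S$ is*
$$e_n=\begin{cases}1,&\kappa<1,\\[2pt] m_n(1-1/\kappa)\sim E\{C\wedge(\tau_n-L_n)\}/\mu,&\kappa>1.\end{cases}$$

In effect, the last $L_n$ units of the follow-up window are lost. When $\kappa<1$, the number of observed gaps per patient tends to infinity, yet together they are worth only one.

For the larger model $\mathcal E$, the answer depends on the shape of the tail.

**Theorem 4.** *Under (a)–(c), the effective number of gaps in $\mathcal E$ is $1$ if $\kappa<1$. If $\kappa>1$, it is*
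$$e_n=\begin{cases}m_n(1-1/\kappa),&\beta<1,\\ m_n(x_\kappa),&\beta=1,\\ 1+\lfloor\kappa^{\beta/(\beta-1)}\rfloor,&\beta>1\text{ and }\kappa^{\beta/(\beta-1)}\text{ is not an integer}.\end{cases}$$
*Here $x_\kappa$ is the unique root in $(0,1)$ of $r(x,1)=c/\kappa$, where*
$$r(x,y)=\sup_{\lambda\ge0}\{\lambda y-(x/\mu)\log E_0e^{\lambda T_1}\}.$$

In both theorems, the estimator (3) attains the upper bound in (6) up to an arbitrarily small relative error. Its tuning constants depend on $P_0$ and $G$, but not on the unknown law $P$ in the neighborhood or on $h$.

# Chapter 5 Numerical Illustrations

## 5.1 An Improvement That Cannot Be Detected

Let the gaps be independent and exponential, with rate $\lambda_1$ at the first stage and rate $(1-\rho)\lambda_1$ afterwards, where $0<\rho<1$. Let the types be i.i.d. and independent of the gaps.

The density of $H_u(X)$ with respect to the law of $H_u(\theta X)$ is smallest at the empty word, where it equals $e^{-\rho\lambda_1u}$. With $z=e^{-\lambda_1b}$, inequality (4) becomes $z(1-z)^{1/\rho}\le e^{-\lambda_1\tau}$. This is automatic for $z\le e^{-\lambda_1\tau}$, so we may maximize over all $z\in(0,1)$. The data have exactly the law generated by a stationary sequence if and only if
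$$\Pr(T_1\ge\tau)\ge\rho(1+\rho)^{-1-1/\rho}.$$

A halving of the recurrence rate is undetectable at any sample size if at least $4/27$ of patients would stay free of recurrence until $\tau$. If at least a quarter would, no reduction of this form is detectable.

## 5.2 The Usable Fraction of the Data

Table 5.1 evaluates Theorems 3 and 4 for exponential gaps and uniform censoring. Here $r(x,1)=c(1-x+x\log x)$ and $m_n(x)/m_n(1)=2x-x^2$.

**Table 5.1:** Limit of $e_n/m_n(1)$, computed from the formulas

| $\kappa$ | below 1 | 1.25 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| Stationarity | 0 | 0.36 | 0.56 | 0.75 | 0.94 |
| Equal marginals | 0 | 0.10 | 0.19 | 0.34 | 0.62 |

For orientation, the design with independent gaps in Li (2014) has rate $1.25$ and $\tau=10$. At $n=200$ this gives $\tau/L_n\approx4.7$.

# Chapter 6 Conclusions

Under finite follow-up, stationarity of the gap times is observationally equivalent to the restart inequality (4). Under (5) this inequality has slack, and later recurrences carry no first-order information on the common CIF. Near a renewal process with a Weibull-type tail, the information returns once follow-up exceeds the upper $n^{-1/2}$ quantile of the gap time by a fixed factor.

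We have not treated the boundary cases of Theorems 3 and 4, long follow-up around a dependent law $P_0$, or data-driven tuning of (3).

# APPENDIX

Write $\Psi_P(b,B)$ for the right side of (4) minus its left side. It is linear in $P$. For stationary $P$, a shift by one stage gives
$$\Psi_P(b,B)=P\{T_0>b,\ H_{\tau-b}(X)\in B\}.\tag{A1}$$

## Appendix A.1 Proof for the Restart Inequality

Necessity follows from (A1). For sufficiency, suppose (4) holds with the factor $1-\varepsilon$, where $\varepsilon\ge0$. For a nonempty word $w$, let $t_1(w)$ be its first gap and $\theta w$ the word with its first entry removed. We construct a coupling $\Gamma$ of $P$ with itself under which
$$w=\emptyset\quad\text{or}\quad\theta w=H_{\tau-t_1(w)}(w').\tag{A2}$$

*Step 1: an approximate coupling.* Fix an integer $m$, and put $b_l=l\tau/m$ and $u_l=\tau-b_l$. Let $\nu_l$ be the restriction of $P$ to $\{w\ne\emptyset:\ b_{l-1}<t_1(w)\le b_l\}$. We find measures $\nu_1',\dots,\nu_m'$ with
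$$\sum_l\nu_l'\le(1-\varepsilon)P,\qquad \nu_l'\circ H_{u_l}^{-1}=\nu_l\circ(H_{u_l}\theta)^{-1}.$$

Suppose $\nu_i'$ has been found for $i<l$, and put $\rho=(1-\varepsilon)P-\sum_{i<l}\nu_i'$. Since $H_{u_l}H_{u_i}=H_{u_l}$, we have $\nu_i'\circ H_{u_l}^{-1}=\nu_i\circ(H_{u_l}\theta)^{-1}$ for $i<l$. The hypothesis at $b=b_l$ therefore gives
$$\nu_l\circ(H_{u_l}\theta)^{-1}\le\rho\circ H_{u_l}^{-1}.$$
For $l=m$ this compares total masses, and it follows by letting $b\uparrow\tau$. Let $\phi\le1$ be the density of the left side with respect to the right side. Then $d\nu_l'=\phi(H_{u_l})\,d\rho$ has the required properties.

Couple $\nu_l$ and $\nu_l'$ conditionally independently given their common image. The remainder $P-\sum_l\nu_l'$ has mass $P(\{\emptyset\})$, and we pair it with $w=\emptyset$. This defines a coupling $\Gamma_m$ with both marginals $P$ and with $\Gamma_m(\{\emptyset\}\times\cdot)\ge\varepsilon P$.

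*Step 2: the limit.* The marginals are fixed, so a subsequence of $\Gamma_m$ converges weakly to a coupling $\Gamma$. For $\zeta>\tau/m$, the measure $\Gamma_m$ is carried by the set
$$\{w=\emptyset\}\cup\{H_{\tau-t_1(w)-\zeta}(\theta w)=H_{\tau-t_1(w)-\zeta}(w')\}.$$
This set is closed. Indeed, $H_u(v)\ne H_u(v')$ means that one word has an initial segment of duration less than $u$ that is not an initial segment of the other. That is an open condition on $(v,v',u)$.

Hence $\Gamma$ is carried by this set for every $\zeta>0$, and letting $\zeta\downarrow0$ gives (A2). Since $\emptyset$ is an isolated point of $\mathcal W$, we also have $\Gamma(\{\emptyset\}\times\cdot)\ge\varepsilon P$.

*Step 3: the sequence.* Let $(W_i)$ be a stationary Markov chain whose consecutive pairs have law $\Gamma$. Let $X_{i+1}$ be the first entry of $W_i$, or $(\tau,1)$ if $W_i$ is empty. Then $X$ is stationary.

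We claim that $H_u(\theta^iX)=H_u(W_i)$ for all $i$ and all $u\le\tau$. Use induction on the number of entries of $H_u(W_i)$. If there are none, then $T_{i+1}\ge u$ and the claim holds. Otherwise, by (A2), $H_u(W_i)$ is $X_{i+1}$ followed by $H_{u-T_{i+1}}(W_{i+1})$, to which the induction hypothesis applies. In particular $H_\tau(X)=W_0$ has law $P$.

The reversed chain moves to $\emptyset$ with probability at least $\varepsilon$ from almost every state. By Doeblin's argument, its $\beta$-mixing coefficient at lag $l$ is at most $(1-\varepsilon)^l$. These coefficients are unchanged by time reversal and do not increase on passing to $X$. ∎

*Proof of the Corollary.* Under stationarity each difference of indicators has nonpositive mean. Each sign test is then valid, and a union bound gives the level.

Conversely, suppose that all the means with $b+u<\tau$ are nonpositive. By the monotone class theorem this extends to all Borel sets $B$. Given a real $b$ and a rational $u<\tau-b$, use a rational $b'\in(b,\tau-u)$ to obtain
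$$P\{T_1\le b,H_u(\theta X)\in B\}\le P\{H_u(X)\in B\}.$$
Letting $u\uparrow\tau-b$ gives (4). So if (4) fails, some triple with $b+u<\tau$ has a positive mean, and its sign test is consistent. ∎

## Appendix A.2 Proof for Efficiency under Fixed Follow-up

*Step 1: the scores are dense.* Put $W=H_\tau(X)$ and $W'=H_\tau(\theta X)$. Define
$$\pi_0(W)=P_0(T_0\ge\tau\mid W),\qquad\pi_1(W)=E_0\{\pi_0(W')\mid W\}.$$
Both are positive almost surely. Hence the sets $\Omega_m=\{\pi_0\ge1/m,\ \pi_1\ge1/m\}\subset\mathcal W$ increase to a set of probability one.

Fix $b$ and $B$, and put $u=\tau-b$ and $\Pi=E_0\{\pi_0(W);H_u(W)\in B\}$. By (A1), $\Psi_{P_0}(b,B)\ge\Pi$. Clearly
$$P_0\{W\in\Omega_m,\ H_u(W)\in B\}\le m\Pi.$$
The event $E'=\{T_1\le b,H_u(W')\in B\}$ is determined by $W$, and $W'$ has the same law as $W$. Therefore
$$P_0(W\in\Omega_m,\ E')\le mE_0\{\pi_1(W);E'\}=mE_0\{\pi_0(W');E'\}\le m\Pi.$$

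Let $\mathcal G$ be the linear space of bounded, mean-zero functions of $W$ that vanish outside some $\Omega_m$. For such a function $g$,
$$\Psi_{(1+\eta g)P_0}(b,B)\ge(1-2m|\eta|\,\|g\|_\infty)\Pi.$$
By Theorem 1, $(1+\eta g)P_0$ is generated by a stationary sequence for all small $|\eta|$.

For any bounded mean-zero $g$, the functions $\{g-E_0(g\mid\Omega_m)\}I_{\Omega_m}$ converge to $g$ in $L^2$. Thus $\mathcal G$ is dense among the square-integrable, mean-zero functions of $W$. The closed tangent space for $O$ therefore contains $E_0(g\mid O)$ for every such function $g$.

*Step 2: proof of (i).* Let $M_v$ be the conditional probability of $\{T_1\le t,\Delta_1=k\}$ given the history on $[0,v]$. This martingale involves only $X_1$ and has bounded variation. The first-gap Aalen–Johansen estimator has influence function
$$\varphi=\int_{(0,t]}\frac{I(C>v)}{G(v)}\,dM_v$$
(Andersen et al., 1993, Section IV.4).

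Since $E_0(\varphi\mid X)=I(T_1\le t,\Delta_1=k)-F_k(t)$, the function $\varphi$ is a gradient of $F_k(t)$. Also $\varphi=E_0(g\mid O)$ for $g=\int_{(0,t]}dM_v/G(v)$, which is a bounded mean-zero function of $W$. By Step 1, $\varphi$ lies in the closed tangent space, so it is the efficient influence function. The convolution theorem (van der Vaart, 1998, Theorem 25.20) gives (i).

*Step 3: proof of (ii).* The function $g$ is square integrable with mean zero. For $g'\in\mathcal G$, the Hellinger distance between $P_n$ and $(1+g'/\sqrt n)P_0$ is $\{\|g-g'\|_2/2+o(1)\}/\sqrt n$. The laws of the two samples therefore differ in total variation by at most $\|g-g'\|_2/2+o(1)$. For large $n$ the second law belongs to the null hypothesis. Now let $g'\to g$.

*Step 4: proof of (iii).* For i.i.d. gaps and $|g|\le1$, the law $(1+\eta g)P_0$ satisfies (4) with the factor $P_0(T_1<\tau)(1+|\eta|)/(1-|\eta|)$. This is less than one for small $|\eta|$. By the last part of Theorem 1, all the laws used above can be chosen geometrically mixing. ∎

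## Appendix A.3 Tail Estimates

From now on assume (a)–(c). Write $\tau=\tau_n$, $f(X_j)=I(T_j\le t,\Delta_j=k)$ and $\psi=f-F_k(t;P_0)$. The letter $\gamma$ denotes a small positive constant. Note that $\tau$ is of the order of a power of $\log n$. For fixed $y>0$,
$$S(y\tau)=n^{-(\kappa y)^\beta/2+o(1)}.\tag{A3}$$

For $J\sim x\tau/\mu$ and $0<x<y$,
$$-\log P_0(Y_J\ge y\tau)\sim\begin{cases}c\{(y-x)\tau\}^\beta,&\beta<1,\\ \tau\,r(x,y),&\beta=1.\end{cases}\tag{A4}$$
The first line is Nagaev's theorem for stretched exponential tails, in the form $-\log P_0(Y_J\ge Ja)\sim cJ^\beta(a-\mu)^\beta$ for $a>\mu$ (Gantert, Ramanan & Rembart, 2014). The second line is Cramér's theorem.

When $\beta=1$, the moment generating function is finite below $c$ and infinite above $c$. Hence $r$ is Lipschitz in $y$. The function $r(\cdot,1)$ is convex and positive on $(0,1)$, with limits $c$ at $0$ and $0$ at $1$. It is therefore strictly decreasing, and $x_\kappa$ is well defined.

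For $\beta>1$ and fixed $j$,
$$-\log P_0(Y_j\ge u)\sim cj^{1-\beta}u^\beta.\tag{A5}$$
The probability is at least $S(u/j)^j$. For the other direction, fix $\zeta>0$ and round each $(T_l/u)\wedge1$ down to a multiple of $\zeta$. This covers the event by finitely many sets $\{T_l\ge v_lu\text{ for all }l\le j\}$ with $\sum v_l\ge1-j\zeta$. By convexity $\sum v_l^\beta\ge j^{1-\beta}(1-j\zeta)^\beta$. Now let $\zeta\downarrow0$.

## Appendix A.4 Proof for the Upper Bounds in Theorems 3 and 4

Let $\mathcal N_n$ be the neighborhood in the definition of $R_n(h)$. Fix $\varepsilon\in(0,1)$, and put $\tau'=(1-\varepsilon)\tau$ and $g_0=G(\tau')$. The number $g_0$ is positive and does not depend on $n$.

The history $H_{\tau'}$ is observed whenever $C>\tau'$. So, for $P\in\mathcal N_n$, its laws under $P$ and $P_0$ are within Hellinger distance $h/\sqrt{ng_0}$. For events $B$ determined by $H_{\tau'}$, it follows uniformly that
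$$|P(B)-P_0(B)|=O(n^{-1/2}),\qquad P(B)\le2P_0(B)+O(n^{-1}).\tag{A6}$$

**Lemma A1.** *Suppose that Lemma 1 applies, $J=O(\tau)$, $D+K+t_0<\tau'$ and $\sup_{\mathcal N_n}\delta(P)=O(n^{-1/2-\gamma})$. Put $\Sigma_n=\sum_jE_0\{A_j^2/G(V_j)\}$. Then*
$$\sup_{P\in\mathcal N_n}nE_P\{\tilde F_k(t)-F_k(t;P)\}^2\le\{1+o(1)\}\sigma^2\Sigma_n+o(1/\tau).$$

*Proof.* The error is at most one. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may condition on censoring times with $\sup|\hat G-G|\le n^{-1/4}$. Put
$$\xi_i=\sum_j\omega_{ij}\{f(X_{ij})-F_k(t;P)\},\qquad\chi_i=\sum_j\omega_{ij}.$$
The error is the ratio $\bar\xi/\bar\chi$ of the sample means. The pairs $(\xi_i,\chi_i)$ are conditionally independent. Each is a function of the $i$th history on $[0,\tau')$ and is bounded by $2J/g_0$.

For $v<\tau'$ we have $n^{-1}\sum_iI(C_i>v)/\hat G(v)=1$. Lemma 1 then gives $|E_P\bar\xi|\le\delta(P)$ and $E_P\bar\chi=1-\delta(P)$. By Hoeffding's inequality, $\bar\chi=1+O(n^{-1/4})$ outside an event of probability $O(n^{-2})$.

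By (A6), replacing $P$ by $P_0$ throughout changes $E\xi_i^2$ by $O(J^2n^{-1/2})$. Under $P_0$ the terms $\omega_{ij}\psi(X_{ij})$ are martingale differences in $j$. Hence
$$n^{-1}\sum_iE_P\xi_i^2=\sigma^2\sum_jE_0\{A_j^2/\hat G(V_j)\}+O(J^2n^{-1/2}).$$
It follows that
$$nE_P\bar\xi^2\le n\delta(P)^2+\{1+o(1)\}\sigma^2\Sigma_n+O(J^2n^{-1/2}),$$
which proves the lemma. ∎

It remains to choose the tuning constants.

*Case 1: $e_n$ is a fixed integer.* Take $J=e_n$, $p_j=1/J$, $K=0$ and $D=(1-2\varepsilon)\tau$. If $\kappa<1$, then $J=1$ and $\delta(P)=0$. In the last case of Theorem 4 we have $(J-1)^{1-\beta}\kappa^\beta>1$. For small $\varepsilon$, Lemma 1, (A5) and (A6) then give $\delta(P)=O(n^{-1/2-\gamma})$. In both cases $G(V_j)\to1$ almost surely, so $\Sigma_n\to1/J$ by bounded convergence.

*Case 2: $e_n=m_n(x^*)$, with $x^*=1-1/\kappa$ or $x^*=x_\kappa$.* Fix $0<x<x^*$ and $\varepsilon<(x^*-x)/4$. Take
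$$J=\lfloor x\tau/\mu\rfloor,\qquad p_j=G(j\mu)\Big/\sum_{l\le J}G(l\mu).$$

In $\mathcal S$, take $D=(x+\varepsilon)\tau$ and $K=(1/\kappa+\varepsilon)\tau$. Lemma 1, (A3) and (A6) give
$$\delta(P)\le J\{2S(K)+O(n^{-1})\}=O(n^{-1/2-\gamma}).$$
In $\mathcal E$, take $D=(1-2\varepsilon)\tau$ and $K=0$. For small $\varepsilon$, the same bound on $\delta(P)$ follows from Lemma 1, (A4) and (A6).

All moments of $T_1$ are finite. By the inequalities of Doob and Rosenthal, $\max_{j\le J}|V_j-j\mu|\le\tau^{3/4}$ outside an event of $P_0$-probability $O(\tau^{-3})$. When this bound holds and $n$ is large, $A_j=p_j$ for all $j$. Thus
$$\Sigma_n\le\sum_{j\le J}\frac{p_j^2}{G(j\mu+\tau^{3/4})}+O(\tau^{-2}).$$
Monotonicity of $G$ gives
$$\sum_{j\le J}G(j\mu)=m_n(x)+O(1),\qquad\sum_{j\le J}\{G(j\mu)-G(j\mu+\tau^{3/4})\}=O(\tau^{3/4}).$$
All these values of $G$ are at least $g_0$, so $\Sigma_n\le\{1+o(1)\}/m_n(x)$. Apply Lemma A1 and let $x\uparrow x^*$. ∎

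## Appendix A.5 Proof for the Lower Bounds in Theorems 3 and 4

**Lemma A2.** *Let $m\ge1$, possibly depending on $n$, and put $\eta_n=h/(\sigma\sqrt{nm})$. Suppose the model contains laws $P_\eta$, $|\eta|\le\eta_n$, under which $O$ has $P_0$-density $\ell_\eta=\ell_0+\eta z$. Suppose that, uniformly,*
$$\ell_\eta\ge1-o(1),\qquad E_0|\ell_0-1|\le2n^{-2},\qquad E_0z^2\le\{1+o(1)\}\sigma^2m.$$
*Suppose also that $F_k(t;P_\eta)$ is affine in $\eta$ with slope $\{1+o(1)\}\sigma^2$. Then*
$$\liminf nmR_n(h)\ge\sigma^2/(1+\pi^2/h^2).$$

*Proof.* We have $d(P_\eta,P_0)\le\{1+o(1)\}h/(2\sqrt n)+\sqrt2/n$, so the laws lie in $\mathcal N_n$ for large $n$. The Fisher information $E_0(z^2/\ell_\eta)$ is at most $\mathcal I=\{1+o(1)\}\sigma^2m$. Apply the van Trees inequality (Gill & Levit, 1995) with the cosine-squared prior on $[-\eta_n,\eta_n]$. It bounds the maximal risk below by the squared slope divided by $n\mathcal I+\pi^2/\eta_n^2$. ∎

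In each application, $\eta_n=O(n^{-1/2})$.

### A.5.1 The Case $\kappa<1$

Let $P_\eta$ be the law on $\mathcal W$ with density $1+\eta\psi(X_1)$. Inequality (4) holds as soon as $(1+|\eta|)\{1-S(\tau)\}\le1-|\eta|$, and this is true for large $n$ by (A3). By Theorem 1, $P_\eta$ extends to a law in $\mathcal S\subset\mathcal E$. Apply Lemma A2 with $m=1$, $\ell_0=1$ and $z=E_0\{\psi(X_1)\mid O\}$.

### A.5.2 The Model $\mathcal S$ with $\kappa>1$

We perturb the gaps that begin before a time slightly later than $\tau-L_n$. The size of the perturbation is a harmonic function of the starting time.

*Step 1: the score.* Fix $1-1/\kappa<x'<x<1$. For $y>x'\tau$, put $a(y)=I(y\le x\tau)$. For $0\le y\le x'\tau$, let $a(y)$ be the $P_0$-probability that the first of $y+Y_1,y+Y_2,\dots$ to exceed $x'\tau$ is at most $x\tau$. Then $0\le a\le1$ and
$$a(y)=E_0\,a(y+T_1),\qquad 0\le y\le x'\tau.\tag{A7}$$
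The renewal function $U(u)=\sum_{j\ge1}P_0(Y_{j-1}\le u)$ satisfies $U(u)\le u/\mu+E_0T_1^2/\mu^2$ (Lorden, 1970). Hence
$$1-a(0)\le U(\tau)\,S\{(x-x')\tau\}\to0.$$

Define
$$s=\sum_{j\ge1}a(Y_{j-1})\psi(X_j).$$
This is a square-integrable sum of martingale differences. For large $n$ we have $x\tau+t<\tau$, so $s$ is a function of $H_\tau(X)$.

Let $N$ be the number of entries of $H_u$, and put $\psi_{j,u}=E_0\{\psi(X_j)\mid H_u\}$. Gaps beginning at or after $u$ contribute conditional mean zero. Therefore
$$s_u:=E_0(s\mid H_u)=\sum_{j\le N+1}a(Y_{j-1})\psi_{j,u},\qquad|s_u|\le N+1.$$
By Jensen's inequality and orthogonality of the martingale differences,
$$E_0s_C^2\le\sigma^2E\,U(C\wedge x\tau)\le\sigma^2\{m_n(x)+O(1)\}.\tag{A8}$$
Also $E_0\{sf(X_1)\}=a(0)\sigma^2$.

*Step 2: the restart inequality.* Fix $b$, and put $u=\tau-b$ and $a_b(y)=E_0\{a(y+T_1);T_1\le b\}$. Under $P_0$, the pair $X_1$ is independent of $\theta X$, and $E_0\psi=0$. Integrating out $X_1$ shows that the signed measure $\Psi_{(1+\eta s)P_0}(b,\cdot)$ has density
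$$S(b)+\eta\Big[a(0)E_0\{\psi(X_1);T_1>b\}+\sum_{j\le N+1}(a-a_b)(Y_{j-1})\,\psi_{j,u}\Big]\tag{A9}$$
with respect to the $P_0$-law of $H_u$.

If $u\le x'\tau$, then (A7) gives $0\le(a-a_b)(Y_{j-1})\le S(b)$ for $j\le N+1$. In this case (A9) is at least $S(b)\{1-|\eta|(N+2)\}$.

If $u>x'\tau$, then $b<(1-x')\tau$. Since $\kappa(1-x')<1$, (A3) gives $S(b)\ge n^{-1/2+2\gamma}$ for some $\gamma\in(0,1/4)$. In this case (A9) is at least $n^{-1/2+2\gamma}-|\eta|(N+2)$.

For large $n$ and all $b$, the density (A9) is therefore nonnegative when $N\le n^\gamma$. It is always at least $-(N+2)$.

*Step 3: histories with many events.* Let $F$ be the $P_0$-law of $X_1$. Choose $\lambda>0$ with $\phi=E_0e^{-\lambda T_1}\le1/4$. Let $Q$ be the law of an i.i.d. sequence with marginal
$$\tfrac12\,\phi^{-1}e^{-\lambda T}F+\tfrac12\,\delta_{(\tau,1)}.$$
For $u\le\tau$, let $q_u$ be the density of $H_u$ under $Q$ with respect to its law under $P_0$. Each completed gap $T$ contributes a factor of at least $2e^{-\lambda T}$. The unfinished gap contributes at least $1/2$. Thus $q_u\ge2^{N-1}e^{-\lambda\tau}$.

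By (A1), $\Psi_Q(b,\cdot)$ has density at least $q_u/2$. Since $\tau$ is of the order of a power of $\log n$, for large $n$ we have
$$n^{-2}q_u/2\ge N+2\quad\text{whenever }N>n^\gamma.\tag{A10}$$

On $\mathcal W$, define the signed measure of total mass one
$$P_\eta=(1-n^{-2})(1+\eta s)P_0+n^{-2}Q.$$
Its density on $H_u$ is $(1-n^{-2})(1+\eta s_u)+n^{-2}q_u$. This is at least $1-o(1)$, uniformly in $u\le\tau$: use $|\eta|n^\gamma\to0$ when $N\le n^\gamma$, and (A10) otherwise. So $P_\eta$ is a probability.

By Step 2 and (A10), $P_\eta$ satisfies (4). By Theorem 1, it is generated by a stationary sequence. In view of (A8), Lemma A2 applies with $m=m_n(x)$, $z=(1-n^{-2})s_C$ and slope $(1-n^{-2})a(0)\sigma^2$. Letting $x\downarrow1-1/\kappa$ completes the proof of Theorem 3. ∎

### A.5.3 The Model $\mathcal E$ with $\kappa>1$

If $\beta>1$, take $J=m=e_n$, so that $J^{1-\beta}\kappa^\beta<1$. If $\beta\le1$, write $e_n=m_n(x^*)$ and fix $x\in(x^*,1)$. Then take $J=\lfloor x\tau/\mu\rfloor$ and $m=m_n(x)$. In either case, (A4) or (A5) gives
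$$P_0(Y_J\ge\tau)\ge n^{-1/2+\gamma}$$
for large $n$.

Put $s=\sum_{j\le J}\psi(X_j)$. Under $P_\eta$, give $(X_1,\dots,X_J)$ the density $1+\eta s$, which is $1+o(1)$ uniformly. Each of these $J$ pairs has marginal $(1+\eta\psi)F$. Moreover $\rho_\eta=P_\eta(Y_J\ge\tau)$ exceeds $|\eta|$ for large $n$.

Given the first $J$ pairs, let the later ones be i.i.d. with law $F$ if $Y_J<\tau$, and with law $(1+\eta\psi/\rho_\eta)F$ if $Y_J\ge\tau$. Their marginal is again $(1+\eta\psi)F$, so $P_\eta\in\mathcal E$.

The later pairs are altered only when they cannot be observed. Hence $O$ has density $1+\eta z$ with $z=E_0(s\mid O)$. As in (A8),
$$E_0z^2\le\sigma^2\sum_{j\le J}P_0(Y_{j-1}<C)\le\sigma^2E\min\{J,U(C)\}\le\{1+o(1)\}\sigma^2m.$$
The slope of $F_k(t;P_\eta)$ is $\sigma^2$. Apply Lemma A2 and, when $\beta\le1$, let $x\downarrow x^*$. This completes the proof of Theorem 4. ∎
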